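# Identifiability of Graph-Valued Regression: How many unlabelled networks determine a model in Graph Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model with values in Graph Space is a linear model for adjacency matrices whose node labels are lost, separately, in every observation. We ask how many observations are needed before the noise-free responses determine the model, whatever its coefficients are. Consider networks with $n\ge2$ nodes, and $q\ge 2$ linearly independent analytic basis functions, including the constant, on a connected domain. We show that the answer has order $qn$, for any number of layers. Almost every design with $3qn$ points is sufficient, while no design with at most $(q-1)(\lfloor n/2\rfloor+1)$ points is. For a straight line, $3n-2$ random times are enough. The upper bound follows from a theorem of Borsuk–Ulam type. It extends to every finite orthogonal group, with the length of the longest subgroup chain taking the role of $n$. The exceptional designs include natural ones: for harmonic regression and $n\ge5$, some equally spaced designs with order $qn^2$ points fail.

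**Keywords:** Graph-Valued Regression; Graph Space; Identifiability; Subgroup chains; Borsuk–Ulam theorem

---

Interpreting a fitted regression requires that no different model produces the same fitted values. For labelled networks this holds as soon as the design matrix has full column rank, so $q$ observations are enough for $q$ basis functions. This paper asks what replaces the number $q$ when the networks are unlabelled.

Unlabelled networks can be represented as points of *Graph Space*, the quotient of the adjacency matrices by the node permutations (1; 2; 3). Calissano, Feragen and Vantini (4) define a regression model in this space by projecting a Euclidean linear model, and they fit it with the Align All and Compute (AAC) algorithm. Their convergence theorem assumes continuously distributed regressors and a design matrix of full rank. Full rank determines the coefficients once the observations are aligned. However, different alignments can lead to different models, all fitting the data exactly.

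Related questions have been studied for simpler objects. When each scalar response loses its sign, one obtains real phase retrieval, where $2q-1$ generic measurements are necessary and sufficient (5). When each response is an unordered list of $N$ numbers, one has to recover $N$ points from their projections (6). Matoušek, Přívětivý and Škovroň (7) show that $O(\log N\log\log N)$ suitable directions determine every planar set of $N$ points, and that order $\log N$ directions are necessary. Higher dimensions are treated in (8; 9; 10). For an arbitrary finite group $T$, the pigeonhole argument behind the cheap polarization of Draisma, Kemper and Wehlau (11) uses $(q-1)|T|+1$ observations.

None of these approaches gives the right order for networks. The pigeonhole bound is factorial in $n$. Dimension counts in the style of (8) grow with the number of parameters, which is $qn^2$ per layer. One can also treat the $n!$ relabellings of a model as a point set. For straight lines the rate of (7) then becomes $n\log^2n$, and no bound valid for all point sets can bring it below order $n\log n$.

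We prove that the right order is $qn$. For a general finite group, our bound depends on the length of the longest chain of subgroups, and not on the order of the group or the dimension of the responses. The main new step is a lemma on cosets: every long enough list of group elements contains several disjoint sublists spanning the same coset. We combine it with a specialization of the design, following the linear algebra reduction of (7). The lower bound adapts the parity twist of Cai, Fürer and Immerman (12).

Section 1 fixes the notation. Section 2 states the two bounds and their consequences for estimation. Section 3 considers two settings suggested by the applications in (4), correlation networks and seasonal mobility networks. The proofs of the theorems are in the appendices.

## 1 Graph Space

A network with $n$ nodes and $d$ layers is an element of $X=\mathbb R^{n\times n\times d}$, with the node attributes stored on the diagonal. The group $T=S_n$ acts orthogonally on $X$ by permuting rows and columns together. Graph Space is the quotient $X/T$, with projection $\pi(x)=[x]$ and metric
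$$d_{X/T}([x],[y])=\min_{t\in T}\|tx-y\| .$$

We also allow partial labels. If the nodes fall into $c$ known classes of sizes $n_1,\dots,n_c$, the group is $T=S_{n_1}\times\dots\times S_{n_c}$. Unlabelled networks correspond to $c=1$ and labelled networks to $c=n$.

The *length* $\ell(T)$ of a finite group is the largest $l$ for which there is a chain of subgroups $\{1\}=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_l=T$. Length is additive over direct products. Cameron, Solomon and Turull (13) prove that
$$\ell(S_n)=\lceil 3n/2\rceil-b(n)-1, \tag{1}$$
where $b(n)$ is the number of ones in the binary expansion of $n$. Hence $\ell(S_n)+1\le 3n/2-1$ for $n\geq2$, and $\ell(T)\le\frac32(n-c)$ with $c$ classes.

## 2 Identifiability of Generalized Linear Regression

Throughout the paper we make the following assumption.

**Assumption (A).** The regressors range over a nonempty connected open set $S\subset\mathbb R^p$. The basis functions $\phi_1=1,\phi_2,\dots,\phi_q\colon S\to\mathbb R$ are real analytic and linearly independent, and $q\ge2$.

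Linear, polynomial, trigonometric and Gaussian radial bases are all covered. We will use the standard fact that a nonzero analytic function on a connected open set vanishes only on a Lebesgue null set.

**Definition 1** (Generalized Linear Regression Model, (4))**.** For $\beta=(\beta_1,\dots,\beta_q)\in X^q$, set
$$h_\beta(s)=\sum_{j=1}^q\beta_j\phi_j(s),\qquad f_\beta=\pi\circ h_\beta .$$
For the basis $(1,s)$, the model $f_\beta$ is a *generalized geodesic*, that is, the projection of a straight line.

The group acts on coefficients by $t\beta=(t\beta_1,\dots,t\beta_q)$, and $f_{t\beta}=f_\beta$. The set where $f_\beta$ and $f_\gamma$ agree is the union over $t\in T$ of the zero sets of $th_\beta-h_\gamma$. Thus either $\gamma\in T\beta$ and the two models coincide, or they agree only on a null set.

**Definition 2** (Identifying Design)**.** A design $\mathbf s=(s_1,\dots,s_k)\in S^k$ is *identifying* if, for all $\beta,\gamma\in X^q$,
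$$f_\beta(s_i)=f_\gamma(s_i)\ \text{ for } i=1,\dots,k\quad\Longrightarrow\quad\gamma\in T\beta .$$
A design is in *general position* if any $q$ rows of the matrix $(\phi_j(s_i))$ are linearly independent. Under (A), almost every design is in general position.

*Remark 1.* The definition asks one design to work for all coefficients, as is usual for identifiability. The problem is much easier if $\beta$ is fixed before the design is drawn. Almost surely the first $q$ responses then leave finitely many candidate models, and one more response rejects the wrong ones. In that statement, however, the exceptional designs depend on $\beta$.

### 2.1 From unlabelled observations to linear systems

Two models agree on a design exactly when, for some $t_1,\dots,t_k\in T$,
$$t_ih_\beta(s_i)=h_\gamma(s_i),\qquad i=1,\dots,k. \tag{2}$$
For fixed permutations, this is a linear system in $(\beta,\gamma)$. If the design is in general position and one permutation $t$ occurs $q$ times, interpolation gives $\gamma=t\beta$. Forcing such a repetition takes factorially many observations. We look instead for repetitions of a coarser object.

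**Definition 3** (Coset Hull)**.** Given $t_1,\dots,t_k\in T$ and a nonempty $I\subset\{1,\dots,k\}$, the *hull* $C(I)$ is the smallest left coset of a subgroup of $T$ that contains all $t_i$ with $i\in I$. For any $i_0\in I$,
$$C(I)=t_{i_0}\langle t_{i_0}^{-1}t_i: i\in I\rangle .$$
We set $C(\emptyset)=\emptyset$.

The permutations taking one given matrix to another form a coset. So if all the observations in $I$ had the same regressor, equation (2) would hold there for every element of $C(I)$. The proof finds $q$ disjoint index sets with a common hull and moves the regressors within each set to a single point. It then transfers the conclusion from this degenerate design to almost every design.

### 2.2 Sample size: upper and lower bounds

Let $\bar q$ be the smallest prime with $\bar q\ge q$. By Bertrand's postulate, $\bar q<2q$. Our first theorem gives identifiability together with a stability inequality. It is proved in Appendix A.

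**Theorem 1.** *Assume (A). Let $T$ be a finite group and let*
$$k\ge\bar q\,(\ell(T)+1).$$
*There is a null set $Z$, closed in $S^k$, with the following property. For every design $\mathbf s\notin Z$ there is $\kappa>0$ such that, for every finite-dimensional Euclidean space $X$ on which $T$ acts orthogonally, and all $\beta,\gamma\in X^q$,*
$$\sum_{i=1}^k d^2_{X/T}\big(f_\beta(s_i),f_\gamma(s_i)\big)\ \ge\ \kappa^2\min_{t\in T}\|t\beta-\gamma\|^2. \tag{3}$$
*In particular, every design outside $Z$ is identifying.*

Neither $Z$ nor $\kappa$ depends on the number of layers. The conclusion holds with probability one whenever the design has a joint density, as under the sampling assumption of (4).

The second theorem, proved in Appendix B, applies to all designs.

**Theorem 2.** *Assume (A). Let $T=S_{n_1}\times\dots\times S_{n_c}$ act on $X=\mathbb R^{n\times n\times d}$, and let $r=\sum_j\lfloor n_j/2\rfloor$. No design with*
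$$k\le(q-1)(r+1)$$
*points is identifying. The two models that it fails to distinguish can be chosen undirected and supported on one layer.*

Together with (1), the theorems answer the question up to an absolute constant.

**Corollary 1.** *Assume (A), and consider unlabelled networks with $n\ge2$ nodes and any number of layers. Let $k_{\rm opt}$ be the smallest size of an identifying design. Let $k_{\rm gen}$ be the smallest size at which almost every design is identifying. Then*
$$\frac{qn}{4}\le(q-1)\Big(\Big\lfloor \frac n2\Big\rfloor+1\Big)<k_{\rm opt}\le k_{\rm gen}\le\bar q\Big(\frac{3n}2-1\Big)<3qn .$$
*For generalized geodesics, both numbers lie between $\lfloor n/2\rfloor+2$ and $3n-2$. With $c$ known node classes and a general basis satisfying (A), both have order $q(n-c+1)$.*

The last statement uses $r\ge(n-c)/2$.

*Remark 2.* As a statement about all finite groups, Theorem 1 is sharp in two senses.

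First, if all node classes have size two, then $\ell(T)=r$. The ratio between the bounds of Theorems 1 and 2 is then $\bar q/(q-1)$, which tends to one as $q\to\infty$.

Second, for prime $q$ the bound is attained exactly. Let the cube roots of unity act on $\mathbb C$, so that the theorem asks for $2q$ points. Take $2q-1$ points in general position, and choose roots $t_i$, using each root at most $q-1$ times. System (2) has $2q$ complex unknowns, so it has a nonzero solution. If this solution satisfied $\gamma=t\beta$, then $h_\beta$ would vanish at the $q$ or more points with $t_i\ne t$. This would give $\beta=\gamma=0$. Hence the design is not identifying.

*Remark 3.* Theorem 1 is also a statement on polarization. If some invariant functions $F$ separate the orbits of $T$ in $X$, then the functions $\beta\mapsto F(h_\beta(s_i))$ separate its orbits in $X^q$. For the basis $1,s,\dots,s^{q-1}$, this is the substitution used in (11). Over the reals, it therefore needs to be evaluated at only $\bar q(\ell(T)+1)$ generic values of $s$.

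### 2.3 Estimation

For observed networks $[x_1],\dots,[x_k]$, write
$$R(\beta)^2=\sum_{i=1}^kd^2_{X/T}([x_i],f_\beta(s_i)).$$
This is the loss that AAC decreases.

**Corollary 2.** *Assume (A), and let $k_0=\bar q(\ell(T)+1)$. The following statements hold for almost every design with $k\ge k_0$ points, and for all responses.*

a) *For all $\beta,\hat\beta\in X^q$,*
$$\min_{t\in T}\|t\hat\beta-\beta\|\le\frac{R(\hat\beta)+R(\beta)}{\kappa}.$$
*If $\hat\beta$ is a global least squares estimate, the right-hand side is at most $2R(\beta)/\kappa$.*

b) *If $k\ge k_0+2m$, at most one model fits all but $m$ of the responses exactly.*

*Proof.* Part a) follows from (3) and the triangle inequality. For b), almost every design has the property that all its subdesigns of size $k_0$ are identifying. Two models that each miss at most $m$ responses agree on such a subdesign. □

When $\beta$ is the true coefficient, $R(\beta)$ is at most the Euclidean norm of the noise. Part a) thus bounds the error of any output of AAC by its own residual and the noise level. For a design that is not identifying, no such bound holds with any constant.

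## 3 Case Studies

We now look at two kinds of networks similar to those analysed in (4). Both examples are exact constructions with $T=S_n$ and $d=1$, and no data are used.

### 3.1 Correlation networks

Restricting the responses to correlation matrices does not change the order of the answer.

**Proposition 1.** *Assume (A). Let $n\ge6$, and let $S_0\subset S$ be compact. For every design in $S_0$ with $k\le(q-1)\lfloor n/2\rfloor$ points, there are two different models that agree on the design and take values in the positive definite correlation matrices throughout $S_0$.*

The construction is given in Appendix B. It groups the assets in pairs and arranges the pairs in a ring. Between neighbouring pairs, the correlations favour either the parallel or the crossed matching. The two models differ in whether the ring has an even or an odd number of crossings. Each link can be made to vanish at $q-1$ prescribed observations, and an observation with a missing link does not reveal the parity.

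For nine nodes, as in the cryptocurrency data of (4), formula (1) gives $\ell(S_9)=11$. Almost every set of 24 times therefore identifies every linear trend, while no set of four times does so even among correlation matrices.

### 3.2 Seasonal networks on a regular calendar

Mobility networks are usually recorded at equally spaced times, and seasonal effects are usually modelled by harmonics. This combination can fall in the exceptional set of Theorem 1, even with many more than $3qn$ observations.

**Theorem 3.** *Let $n\ge5$, $a=\lfloor (n-1)/2\rfloor$ and $N=a(a+1)$, so that $N\ge n(n-2)/4$.*

a) *Take the basis $1,\cos s,\sin s,\dots,\cos ms,\sin ms$, with $m\geq1$ and $q=2m+1$. There is a nonconstant model that returns the same unlabelled network at all the equally spaced times $2\pi i/(mN)$, $0\le i<mN$. Their number is at least $(q-1)n(n-2)/8$.*

b) *There are two different generalized geodesics that agree at $N-1$ distinct times.*

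The proof is in Appendix C. Both designs are in general position. The effect in a) is a form of aliasing: between two observations, the network changes by exactly a relabelling. With 101 nodes and one harmonic, 2550 equally spaced observations in one period can hide the seasonal effect completely. By Theorem 1, any 444 of these times almost surely identify every model once they are perturbed by independent noise with a density, however small.

*Remark 4.* For polynomial bases of degree at most $\delta$, finitely many random digits are enough. Let $k\ge\bar q(\ell(S_n)+1)$, and draw all coordinates of the design independently and uniformly from a set of $M$ values. Apply Lemma 2 below with $V=\mathbb R^{n\times n}$. Each of the $(n!)^k$ resulting functions $\Delta$ is a nonzero polynomial of degree at most $4qn^2\delta$. By the Schwartz–Zippel lemma, the design fails to be identifying with probability at most $4qn^2\delta\,(n!)^k/M$.

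## 4 Conclusion and Further Development

For analytic bases, losing the node labels raises the number of observations needed for identifiability from $q$ to order $qn$. Random designs are optimal up to a constant factor, and the same bounds hold for any number of layers. Some regular designs are worse by a further factor of order $n$.

Three questions are not settled here. The first is the leading constant, which for generalized geodesics lies between $1/2$ and $3$. The second is whether $O(n)$ equally spaced times identify every generalized geodesic, since the times in Theorem 3 b) are not equally spaced. The third is the size of $\kappa$. Our proof shows that it is positive, but it gives no useful lower bound as $n$ grows.

## A Proof of Theorem 1

We first derive the theorem from two lemmas, and then prove them.

**Lemma 1.** *Let $T$ be a finite group, let $m$ be a prime, and let $k\ge m(\ell(T)+1)$. For any $t_1,\dots,t_k\in T$ there are pairwise disjoint nonempty sets $I_1,\dots,I_m\subset\{1,\dots,k\}$ with*
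$$C(I_1)=\dots=C(I_m).$$

**Lemma 2.** *Assume (A), and let $T$ act orthogonally on a Euclidean space $V$. Let $t_1,\dots,t_k\in T$, and let $I_1,\dots,I_q$ be pairwise disjoint nonempty index sets with the same hull $tH$. Put $I=I_1\cup\dots\cup I_q$, and define*
$$L_{\mathbf s}\colon V^q\times V^q\to V^I,\qquad L_{\mathbf s}(\beta,\gamma)=\big(t_ih_\beta(s_i)-h_\gamma(s_i)\big)_{i\in I}.$$
*There is a nonzero analytic function $\Delta$ on $S^k$ such that, whenever $\Delta(\mathbf s)\ne0$, the kernel of $L_{\mathbf s}$ is*
$$K=\{(\beta,t\beta):\beta\in(V^H)^q\}.$$
*Here $V^H$ is the subspace of vectors fixed by $H$.*

*Proof of Theorem 1.* For each list $\mathbf t=(t_1,\dots,t_k)\in T^k$, apply Lemma 1 with $m=\bar q$ and keep $q$ of the resulting sets. Fix an element $t=t(\mathbf t)$ of their common hull. These choices depend on $\mathbf t$ only.

Up to isometric isomorphism, $T$ has finitely many irreducible real orthogonal representations. Lemma 2 gives a function $\Delta$ for each such representation $V$ and each $\mathbf t$. Let $Z$ be the union of the zero sets of these finitely many functions. It is closed in $S^k$, and it is null because $S^k$ is connected.

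Fix $\mathbf s\notin Z$. For each pair $(V,\mathbf t)$, the linear map $(\beta,\gamma)\mapsto t\beta-\gamma$ vanishes on the kernel of $L_{\mathbf s}$, so it factors through $L_{\mathbf s}$. Hence there is $\kappa>0$ with
$$\sum_{i=1}^k\|t_ih_\beta(s_i)-h_\gamma(s_i)\|^2\ \ge\ \|L_{\mathbf s}(\beta,\gamma)\|^2\ \ge\ \kappa^2\|t\beta-\gamma\|^2 \tag{4}$$
for all $\beta,\gamma\in V^q$. Since there are finitely many pairs, one $\kappa$ serves for all of them.

Now let $X$ be any orthogonal representation, and write it as an orthogonal sum of irreducible ones. The element $t$ is the same for all summands. Adding the inequalities (4) over the summands therefore proves (4) for $\beta,\gamma\in X^q$.

Finally, given $\beta$ and $\gamma$, choose each $t_i$ to align $h_\beta(s_i)$ optimally with $h_\gamma(s_i)$. The left-hand side of (4) is then the left-hand side of (3), and the theorem follows. □

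*Proof of Lemma 2.* Every $t_i$ with $i\in I$ lies in $tH$, so $K\subset\ker L_{\mathbf s}$ for every design. Let $A_{\mathbf s}$ be the matrix, in fixed bases, of the restriction of $L_{\mathbf s}$ to $K^\perp$, and put
$$\Delta(\mathbf s)=\det(A_{\mathbf s}^\top A_{\mathbf s}).$$
This function is analytic, and $\Delta(\mathbf s)\ne0$ exactly when $\ker L_{\mathbf s}=K$. It remains to find one design with this property.

Since the basis functions are linearly independent, there are $\sigma_1,\dots,\sigma_q\in S$ for which the matrix $(\phi_j(\sigma_l))$ is invertible. Set $s_i=\sigma_l$ for all $i\in I_l$, and choose the other regressors arbitrarily. Let $(\beta,\gamma)\in\ker L_{\mathbf s}$. For each $l$, the set
$$\{g\in T: g\,h_\beta(\sigma_l)=h_\gamma(\sigma_l)\}$$
contains $t_i$ for all $i\in I_l$. It is a left coset of the stabilizer of $h_\beta(\sigma_l)$, so it contains $C(I_l)=tH$. Consequently,
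$$h_\beta(\sigma_l)\in V^H\quad\text{and}\quad h_\gamma(\sigma_l)=t\,h_\beta(\sigma_l),\qquad l=1,\dots,q.$$
Inverting $(\phi_j(\sigma_l))$ gives $\beta\in(V^H)^q$ and $\gamma=t\beta$. □

Lemma 1 is an analogue for cosets of Lindström's theorem on disjoint subfamilies of sets with equal unions (14). Subgroup chains have also been used to bound the Helly dimension of a group, which concerns intersections of cosets (15). Our proof follows the configuration space method described in (16), and it uses the following result.

**Dold's theorem** (17; see also 16, Section 6.2)**.** *Let $\Gamma$ be a nontrivial finite group. There is no continuous $\Gamma$-equivariant map from a $j$-connected $\Gamma$-space to a finite simplicial complex of dimension at most $j$ on which $\Gamma$ acts simplicially and freely.*

Recall that the *order complex* of a finite poset has the chains of the poset as its simplices. An order-preserving map of posets induces a simplicial map of their order complexes.

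*Proof of Lemma 1.* Suppose that no such sets exist. We construct a map forbidden by Dold's theorem, for $\Gamma=\mathbb Z_m$.

*The source.* Let $P$ be the set of tuples $(I_1,\dots,I_m)$ of pairwise disjoint subsets of $\{1,\dots,k\}$, not all empty, ordered by componentwise inclusion. Such a tuple assigns one of $m$ colours to some of the $k$ indices. Thus $P$ is the poset of nonempty faces of the join of $k$ copies of an $m$-point set. This join is $(k-2)$-connected (16, Section 4.4), and the order complex of $P$ is its barycentric subdivision. The group $\mathbb Z_m$ acts on $P$ by shifting the components cyclically.

*The target.* Let $\mathcal C$ consist of the empty set and all left cosets of subgroups of $T$, ordered by inclusion. Let $Q\subset\mathcal C^m$ be the set of tuples whose components are not all equal, with the componentwise order and the cyclic action.

A strict inclusion $gH\subsetneq g'H'$ implies $H\subsetneq H'$. Counting the step from the empty set, a chain in $\mathcal C$ therefore has at most $\ell(T)+1$ strict steps. A chain in $\mathcal C^m$ has at most $m(\ell(T)+1)$. Every chain in $Q$ can be extended in $\mathcal C^m$ by both $(\emptyset,\dots,\emptyset)$ and $(T,\dots,T)$. Hence the order complex of $Q$ has dimension at most
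$$m(\ell(T)+1)-2\le k-2.$$

The action on this complex is free. Indeed, suppose that a nontrivial shift fixes a point. It then maps the smallest simplex containing that point to itself. This simplex is a finite chain and the shift preserves the order, so the shift fixes every tuple in the chain. As $m$ is prime, such a tuple has all its components equal, which is excluded in $Q$.

*The map.* Consider
$$(I_1,\dots,I_m)\longmapsto\big(C(I_1),\dots,C(I_m)\big).$$
It preserves the order and commutes with the shifts. Suppose that all components of an image were equal. Since some $I_l$ is nonempty, all of them would be nonempty, contrary to our supposition. The map thus sends $P$ into $Q$. It induces an equivariant map between the order complexes, contradicting Dold's theorem with $j=k-2$. □

## B Proof of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Split the design into $r+1$ groups, numbered $0,\dots,r$, each with at most $q-1$ points. The span of the basis has dimension $q$, so it contains a nonzero function $w_j$ that vanishes on group $j$. If $r=0$, compare the zero model with $w_0$ times the identity matrix. From now on let $r\ge1$.

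Choose $r$ disjoint pairs of nodes $\{a_j,b_j\}$, each inside one class. Let $\tau_j\in T$ swap the nodes of pair $j$, and put $u_j=e_{a_j}-e_{b_j}\in\mathbb R^n$. Define the symmetric matrices
$$B_0=\operatorname{diag}(u_1),\qquad B_j=u_ju_{j+1}^\top+u_{j+1}u_j^\top\quad(1\le j<r),\qquad B_r=\operatorname{diag}(u_r),$$
$$D=\sum_{j=1}^r j\,\big(e_{a_j}e_{b_j}^\top+e_{b_j}e_{a_j}^\top\big).$$
For $\Lambda>0$, consider the two linear models
$$h_\pm(s)=\Lambda D\pm w_0(s)B_0+\sum_{j=1}^rw_j(s)B_j .$$
The entries outside the support of $D$ are finitely many functions that do not depend on $\Lambda$. Choose $\Lambda$ so that none of them is one of the constant functions $\Lambda,2\Lambda,\dots,r\Lambda$.

*The models agree on the design.* On group $0$ we have $h_+=h_-$. For $1\le j\le r$, the permutation $\tau_1\cdots\tau_j$ changes the signs of $B_0$ and $B_j$, and it fixes $D$ and the other $B_i$. On group $j$, where $w_j=0$, it therefore takes $h_+(s)$ to $h_-(s)$.

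*The models are different.* Suppose that $th_+=h_-$ identically for some $t\in T$. By the choice of $\Lambda$, the permutation $t$ preserves each pair. Thus $tu_j=\epsilon_ju_j$ with $\epsilon_j=\pm1$.

If $r\ge2$, the matrices $B_0,\dots,B_r$ have disjoint supports. Since each $w_j$ is nonzero, comparing entries gives
$$\epsilon_1=-1,\qquad\epsilon_j\epsilon_{j+1}=1\quad(1\le j<r),\qquad\epsilon_r=1,$$
which is impossible. If $r=1$, we obtain $\epsilon_1(w_0+w_1)=w_1-w_0$. This forces $w_0=0$ or $w_1=0$, again a contradiction. □

*Remark 5.* The ambiguity does not come from singular points of Graph Space. Take $T=S_n$ with $n\ge4$, and $w_j(s)=s-s_j$ with distinct $s_0,\dots,s_r$. On a given bounded interval and for large $\Lambda$, an automorphism of $h_\pm(s)$ preserves each pair. At most one $w_j$ vanishes at $s$, so its signs satisfy all but at most one of the equations $\epsilon_1=1$, $\epsilon_j\epsilon_{j+1}=1$, $\epsilon_r=1$. They are therefore all equal to one. On that interval, both lines consist of networks with no nontrivial automorphism.

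*Proof of Proposition 1.* Here $r=\lfloor n/2\rfloor\ge3$. Use only the groups $0,\dots,r-1$, omit the term $w_rB_r$, and replace $B_0$ by $u_ru_1^\top+u_1u_r^\top$. For $1\le j<r$, the permutation $\tau_1\cdots\tau_j$ again changes the signs of $B_0$ and $B_j$ only, so the two models agree on the design.

An identity $th_+=h_-$ would require $\epsilon_r\epsilon_1=-1$ and $\epsilon_j\epsilon_{j+1}=1$ for all $j<r$, which is impossible. The matrices $h_\pm(s)$ are symmetric, have zero diagonal, and are bounded on $S_0$. For small $\varepsilon>0$, the models $I+\varepsilon h_\pm$ have the required properties. □

## C Proof of Theorem 3

The construction places the regular polygon example for planar projections (6) on the edges of a bipartite graph.

Let $b=a+1$, so that $a+b\le n$ and $N=ab\ge6$. Take two disjoint sets of nodes, indexed by $\mathbb Z_a$ and $\mathbb Z_b$. Let $W(\theta)$ be the undirected network in which the edge between $i\in\mathbb Z_a$ and $j\in\mathbb Z_b$ has weight
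$$\cos\Big(\theta+\frac{2\pi i}{a}+\frac{2\pi j}{b}\Big),$$
and all other entries are zero.

Since $a$ and $b$ are coprime, $i/a+j/b$ runs through all multiples of $1/N$ modulo one. Shifting the two node sets cyclically therefore gives
$$[W(\theta+2\pi/N)]=[W(\theta)]. \tag{5}$$
For $|\theta|\le\pi/N$, the largest entry of $W(\theta)$ is $\cos\theta$. Moreover, the addition formula gives
$$W(\alpha\pm\theta)=\cos\theta\,W(\alpha)\pm\sin\theta\,W(\alpha+\pi/2). \tag{6}$$

a) By (6), $h(s)=W(ms)$ is a linear model in the given basis. By (5), it represents $[W(0)]$ at every time $2\pi i/(mN)$. Its largest entry varies with $s$, so its projection to Graph Space is not constant.

b) Fix $0<\alpha<\pi/N$, and put $h_\pm(s)=W(\alpha)\pm sW(\alpha+\pi/2)$. For $|\theta|<\pi/2$, equation (6) gives
$$h_\pm(\tan\theta)=\frac{W(\alpha\pm\theta)}{\cos\theta}.$$
By (5), the two projections agree at $\theta=\pi j/N$ for every integer $j$ with $|j|<N/2$. This gives at least $N-1$ distinct times. For small $\theta>0$, the largest entries are $\cos(\alpha\pm\theta)/\cos\theta$. These two values differ, so the generalized geodesics are different. □
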